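# Common segmentations from boundary probabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To decide which dimensions of a sequence should share a segmentation, Gionis, Mannila and Terzi compare their *profiles*: the marginal probabilities that each position is a segment boundary. A profile does not record which boundaries occur together, so it is not clear that dimensions with the same profile have a good common segmentation.

We determine how much is lost. Let any number of dimensions have their own distributions on $k$-segmentations, all with the same profile, and measure each dimension against its expected error under its own distribution. If segments are fitted with one real parameter and a unimodal loss, such as squared error, then one random $k$-segmentation, computed from the profile alone, at most doubles the expected error of every dimension. The factor 2 is optimal. For least-squares regression on $r$ covariates the optimal factor is $\Theta(r)$, and for general convex losses in two parameters it is unbounded. For arbitrary nonnegative losses, $O(k\log(1/\epsilon))$ segments give the factor $1+\epsilon$, and this many are needed in the worst case.

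## 1. INTRODUCTION

In clustered segmentation [5], the dimensions of a sequence are divided into groups, and each group receives its own segment boundaries. One of the methods of Gionis, Mannila and Terzi gives each dimension a distribution on segmentations that favors those of small error. It keeps only the probability of a boundary at each position, and clusters these vectors by their $L_1$ distance $D_P$. The method is supported by experiments. We ask whether its premise is true: *can dimensions with the same boundary probabilities be segmented well together?* Three examples show what is at stake.

**Example 1.** Two sensors are to be described with two boundaries. The first shows two isolated spikes. It is best served by cutting on both sides of one spike, and either spike will do. The second changes level at the same two moments, passing through an intermediate value each time. It needs one cut at each moment, and either side will do. Both sensors give probability $1/2$ to the same four boundaries, yet they have no optimal segmentation in common.

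**Example 2.** Boundary probabilities are used to report the strength of haplotype block boundaries [7]. If two populations have similar reports, one would like to conclude that a single block structure serves both. Such data are categorical, so the question is of interest beyond squared error.

**Example 3.** Series with trends are described by fitting a regression in each segment. A short segment can then be fitted exactly, which makes the joint placement of boundaries more important.

Our results compare the error of a common segmentation with the expected error of each dimension under its own distribution. For distributions on $k$-segmentations with equal boundary probabilities, they are as follows.

- With $k$ segments and a unimodal loss in one parameter, the optimal factor is exactly 2, however many dimensions there are.
- With $k$ segments and least-squares regression on $r$ covariates, the optimal factor lies between $r+1$ and $144r$. No finite factor holds for all convex losses in two parameters.
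- For any nonnegative losses and $0<\epsilon\le 1/2$, the factor $1+\epsilon$ is reached with $O(k\log(1/\epsilon))$ segments. For sequences of length $n$, the factor 1 is reached with $O(k\log(2n/k))$ segments. Both orders are optimal in the worst case, already for squared error.

For unimodal losses we also obtain guarantees for clusters that are only close in $D_P$. The same method gives a 2-approximation for a penalized problem in which each boundary is shared by a subset of the dimensions.

Section 2 states the problem and the lower bounds. Section 3 gives the algorithms, Section 4 applies them to clustering, and Section 5 concludes.

## 2. DESCRIPTION OF THE PROBLEM

A *segmentation* of the positions $1,\dots,n$ is a set $\sigma\subseteq\{1,\dots,n-1\}$ of boundaries, where boundary $t$ separates position $t$ from $t+1$. It is a *$k$-segmentation* if $|\sigma|=k-1$.

A dimension $s$ assigns to each position $t$ a nonnegative loss $\ell_t(\theta)$ for describing that position by the parameter $\theta$. The error of a set $I$ of positions is
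$$f(s|I)=\min_\theta\sum_{t\in I}\ell_t(\theta),$$
and we assume that the minimum is attained. The error $f(s|\sigma)$ is the sum of the errors of the segments of $\sigma$. The errors of disjoint subsets of $I$ sum to at most $f(s|I)$, so adding boundaries never increases the error.

We call $s$ *unimodal* if $\theta$ is a real number and every set $\{\theta:\ell_t(\theta)\le y\}$ is an interval, possibly empty. The main example is the squared error $(s[t]-\theta)^2$, which gives the usual variance cost. Others are the absolute error, truncated versions of both, and the mismatch loss $\mathbf 1[s[t]\ne\theta]$ for symbols coded as numbers. We call $s$ a *regression on $r$ covariates* if $\ell_t(\theta)=(y_t-x_t^T\theta)^2$ with $\theta,x_t\in\mathbb R^r$. Different dimensions may have different covariates.

The *profile* of a distribution $\pi$ on segmentations is the vector $p[t]=\Pr_{\sigma\sim\pi}[t\in\sigma]$. For a dimension $s_i$ with distribution $\pi_i$, we write $p_i$ for the profile and
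$$e_i=\mathbb E_{\sigma\sim\pi_i}f(s_i|\sigma)$$
for the expected error. The distance of [5] is $D_P(s_i,s_j)=\|p_i-p_j\|_1$, where $\pi_i$ is the *Gibbs distribution* $\pi_i(\sigma)=2^{-f(s_i|\sigma)}/Z_i$ on $k$-segmentations. Its entropy $e_i+\log_2Z_i$ is at most $(k-1)\log_2 n$, so in that case
$$e_i\le\min_{|\sigma|=k-1}f(s_i|\sigma)+(k-1)\log_2 n. \tag{1}$$

**PROBLEM 1.** *Given dimensions $s_1,\dots,s_d$ and distributions $\pi_1,\dots,\pi_d$ on $k$-segmentations with a common profile, find one segmentation with few segments whose total error is small compared with $e=\sum_i e_i$.*

### 2.1 Connections to related work

Boundary probabilities can be computed by dynamic programming [7, 13], and recent Bayesian models also cover groups of sequences [14]. Segmentation aggregation [11] seeks a consensus of several segmentations, but it measures disagreement between partitions rather than error on the data. We know of no earlier result that bounds the error of a common $k$-segmentation from the agreement of profiles.

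Our first algorithm is Madow's systematic sampling [10], and only its analysis is new. For segment costs with the Monge property, it would lose nothing, by the optimality of sorted matchings [6]. Squared error lacks this property: for the sequence $(0,1,0)$, the two adjacent pairs have total error $1$, while the whole sequence has error $2/3$. An elementary argument, contained in the proof of Theorem 4, gives the factor $1/(1-\lambda)$ with about $k/\lambda$ segments for $\lambda<1$. It gives nothing with $k$ segments and needs about $k/\epsilon$ segments for the factor $1+\epsilon$.

Comparing distributions with equal marginals is the theme of the correlation gap [1]. Our median argument is related to the factor 2 between a majority vote and a Gibbs classifier [8]. Dyadic partitions are a standard tool in piecewise-constant approximation [4].

The penalty in Section 4.2 was considered by Pickering [12]. Tickle, Eckley and Fearnhead [15] use a capped form of it within a binary-segmentation procedure. Rounding a linear program with two shifted grids comes from work on joint replenishment [9]; see also [3]. Those analyses charge individual demands and do not directly apply to fitting errors.

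### 2.2 Limits of any method

The following bounds apply to every segmentation, including those chosen with full knowledge of the data.

**THEOREM 1.** *For every $\delta>0$ there are instances of Problem 1 with the following properties.*

*(a) The loss is squared error, $d=2$, $k=3$, and every $k$-segmentation has total error at least $(2-\delta)e>0$.*

*(b) For any given $r\ge1$, the dimensions are regressions on $r$ covariates, and every $k$-segmentation has total error at least $(r+1-\delta)e$, with $e>0$. With convex losses on $\mathbb R^2$ in place of regressions, the ratio can be arbitrarily large.*

*(c) For any given integers $\kappa,L\ge1$, the loss is squared error, $d=L$, $k=2\kappa+1$ and $n=\kappa2^L+1$. Every segmentation with total error at most $(1+2^{-L-1})e$ has at least $\kappa L/16$ segments.*

*In (a), and in (c) with $\kappa=1$ and larger $n$, one can instead use the Gibbs distributions, with all distances $D_P$ smaller than $\delta$.*

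Here $\delta$ is understood to be small. The constructions are given in the Appendix.

## 3. ALGORITHMS

The algorithms see only a nonnegative vector $q$ of length $n-1$, whose sum we denote by $\|q\|$. They do not look at the data. Their guarantees hold for every dimension whose profile satisfies $p_i\le q$ coordinatewise. For Problem 1, take $q$ to be the common profile, so that $\|q\|=k-1$.

Place position $t$ on the real line at
$$F(t)=q[1]+\dots+q[t-1].$$
If $p_i\le q$ and $a\le b$, the union bound gives
$$\Pr_{\sigma\sim\pi_i}[a\text{ and }b\text{ lie in one segment}]\ge 1-(F(b)-F(a)). \tag{2}$$

A periodic discrete set $Z\subset\mathbb R$ divides the line into half-open *cells* $[z,z')$. Grouping the positions by cell gives a segmentation with at most $|Z\cap(0,\|q\|]|$ boundaries. If $Z$ is a uniformly shifted grid of spacing $\lambda$, this count is $\|q\|/\lambda$ rounded up or down, and its mean is $\|q\|/\lambda$.

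In the proofs we fix one dimension $s_i$ and abbreviate $f(s_i|I)$ to $f(I)$. We let $g_\sigma(t)$ be the optimal parameter chosen for the segment of $\sigma$ that contains $t$. Thus $e_i=\sum_t\mathbb E\,\ell_t(g_\sigma(t))$.

### 3.1 The GRIDSEGM algorithm

GRIDSEGM draws $U$ uniformly from $[0,1)$ and returns the segmentation $\tau$ defined by $Z=U+\mathbb Z$. It takes $O(n)$ operations and uses at most $\lceil\|q\|\rceil$ boundaries.

#### 3.1.1 Unimodal losses

**THEOREM 2.** *For every unimodal dimension with $p_i\le q$, the output of GRIDSEGM satisfies $\mathbb E f(s_i|\tau)\le2e_i$.*

The idea is to describe each cell by the median of the values that $\pi_i$ fits at its center.

Let $\mu_t$ be the law of $g_\sigma(t)$. For every set $A$ we have $|\mu_{t+1}(A)-\mu_t(A)|\le q[t]$, since the fitted value can change only at a boundary. We may therefore define probability measures $\nu_z$ for real $z$ by setting $\nu_{F(t)}=\mu_t$, interpolating linearly, and continuing constantly outside $[0,\|q\|]$. Each function $z\mapsto\nu_z(A)$ is 1-Lipschitz. Let $m(z)$ be the smallest median of $\nu_z$.

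**LEMMA 1.** *Let $X$ be a random real number such that $\Pr[|X-F(t)|<\rho]\ge2\rho$ for all $\rho\in[0,1/2]$. Then $\mathbb E\,\ell_t(m(X))\le2\,\mathbb E\,\ell_t(g_\sigma(t))$.*

PROOF. Fix $y\ge0$. Let $A=\{\theta:\ell_t(\theta)\le y\}$ and $\eta=1-\mu_t(A)$, and suppose first that $\eta<1/2$. With probability at least $1-2\eta$ we have $|X-F(t)|<1/2-\eta$, and then $\nu_X(A)>1/2$. An interval of mass greater than $1/2$ contains every median, so in this event $m(X)\in A$. Hence
$$\Pr[\ell_t(m(X))>y]\le2\eta=2\Pr[\ell_t(g_\sigma(t))>y].$$
The same inequality is trivial when $\eta\ge1/2$. Integrate over $y$. □

PROOF OF THEOREM 2. Let $X_t$ be the center of the cell containing $F(t)$. The parameter $m(X_t)$ is constant on each segment of $\tau$, so $f(s_i|\tau)\le\sum_t\ell_t(m(X_t))$. The difference $X_t-F(t)$ is uniform on $[-1/2,1/2]$, so Lemma 1 applies to every term. □

#### 3.1.2 Regression

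With several parameters the median is no longer available, and by Theorem 1(b) convexity alone is not enough. We use the quadratic form of the loss to cover each cell by two overlapping intervals whose fits can be combined.

**THEOREM 3.** *For every regression on $r$ covariates with $p_i\le q$, the output of GRIDSEGM satisfies $\mathbb E f(s_i|\tau)\le144\,r\,e_i$.*

PROOF. Add $\delta\|\theta\|^2$ to every loss. All errors converge to their original values as $\delta\to0$, so it suffices to treat $\delta>0$. Put $A_I=\sum_{t\in I}(x_tx_t^T+\delta\,\mathrm{Id})$ and $\|v\|_A^2=v^TAv$. For nonempty $I$, the matrix $A_I$ is positive definite and
$$\sum_{t\in I}\ell_t(\theta)=f(I)+\|\theta-\theta_I\|_{A_I}^2, \tag{3}$$
where $\theta_I$ is the minimizer. With $I_u=\{t:F(t)\in[u,u+1)\}$, we have
$$\mathbb Ef(s_i|\tau)=\int_{\mathbb R}f(I_u)\,du.$$

*Grouping the cells.* Fix an integer $z$, and consider the $u\in(z-1,z]$ for which $I_u$ is nonempty. Split $I_u$ into a left part, where $F(t)<z$, and a right part, where $F(t)\ge z$. Let $A_u^-$ and $A_u^+$ be their matrices. As $u$ increases, the left part shrinks and the right part grows. Define
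$$\varphi(u)=\operatorname{tr}\big((A_u^-+A_u^+)^{-1}A_u^+\big)\in[0,r].$$
Divide the values $u$ into at most $4r$ groups, within each of which $\varphi$ varies by at most $1/4$.

Fix a group. Only finitely many sets $I_u$ occur in it. Let $J=I_{u_1}$ be the earliest and $K=I_{u_2}$ the latest. Their intersection $Y$ consists of the left part of $K$ and the right part of $J$. It is nonempty, since otherwise $\varphi(u_1)=0$ and $\varphi(u_2)=r$. Every $u$ in the group satisfies $Y\subseteq I_u\subseteq J\cup K$.

*The overlap is large enough.* Change the basis of the parameter space so that $A_Y=\mathrm{Id}$. This preserves $f$ and $\varphi$. Put $S=A^-_{u_2}$, $R=A^+_{u_1}$, $P=A_J^{-1}$ and $Q=A_K^{-1}$. Then $S+R=\mathrm{Id}$ and $0\preceq P,Q\preceq\mathrm{Id}$. Moreover,
$$\operatorname{tr}((\mathrm{Id}-P)R)+\operatorname{tr}((\mathrm{Id}-Q)S)=\varphi(u_2)-\varphi(u_1)\le\tfrac14 .$$
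For a unit vector $w$ we have $\mathrm{Id}-P\succeq(\mathrm{Id}-P)ww^T(\mathrm{Id}-P)$, and likewise for $Q$. Therefore
$$\|w-Pw\|_R^2+\|w-Qw\|_S^2\le\tfrac14 .$$
Since $\|w\|_R^2+\|w\|_S^2=1$, the triangle inequality gives $\|Pw\|_R^2+\|Qw\|_S^2\ge1/4$. The left side is at most $w^T(P+Q)w$. We conclude that
$$P+Q\succeq\tfrac14\mathrm{Id}. \tag{4}$$

*Combining two fits.* For $u$ in the group, let $J_u=I_u\cap J$, $K_u=I_u\cap K$ and $v=\theta_{J_u}-\theta_{K_u}$. The two sets cover $I_u$. Minimizing the sum of their losses and using (4) gives
$$f(I_u)\le f(J_u)+f(K_u)+v^T\big(A_{J_u}^{-1}+A_{K_u}^{-1}\big)^{-1}v\le f(J_u)+f(K_u)+4\|v\|^2 .$$
Both sets contain $Y$. Applying (3) to $Y$ gives $\|\theta_{J_u}-\theta_Y\|^2\le f(J_u)$, and similarly for $K_u$. Thus $\|v\|^2\le2f(J_u)+2f(K_u)$, and
$$f(I_u)\le9\big(f(J_u)+f(K_u)\big). \tag{5}$$

*Charging to $\pi_i$.* Each $J_u$ is a suffix of $J$. Let $b$ be the last position of $J$, and for $a\in J$ put $\Delta_a=f([a,b])-f([a+1,b])\ge0$. The set of $u$ with $[a,b]\subseteq I_u$ has measure $\max\{0,1-F(b)+F(a)\}$. By (2),
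$$\int_{\text{group}}f(J_u)\,du\le\sum_{a\in J}\Delta_a\Pr[a\text{ and }b\text{ lie in one segment of }\sigma].$$
The right side is the expected error of the intersection of $J$ with the segment containing $b$. It is therefore at most $\sum_{t\in J}\mathbb E\,\ell_t(g_\sigma(t))$. The symmetric argument applies to the prefixes $K_u$ of $K$.

All positions of $J\cup K$ satisfy $|F(t)-z|<1$. Summing (5) over the groups gives
$$\int_{z-1}^zf(I_u)\,du\le72r\sum_{t:\,|F(t)-z|<1}\mathbb E\,\ell_t(g_\sigma(t)).$$
Each position is counted for at most two integers $z$, which completes the proof. □

### 3.2 The GEOMSEGM algorithm

When extra boundaries are allowed, it pays to space them unevenly. Given an integer $L\ge1$, GEOMSEGM draws $U$ as before and uses
$$Z=U+\mathbb Z+\{0,\,2^{-L},\,2^{-L+1},\dots,\,1/2\}.$$
Each period has one cell of each length $2^{-1},\dots,2^{-L}$, and a second cell of length $2^{-L}$.

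**THEOREM 4.** *GEOMSEGM uses at most $(L+1)\lceil\|q\|\rceil$ boundaries. For every dimension with $p_i\le q$, whatever its nonnegative losses,*
$$\mathbb Ef(s_i|\tau)\le\frac{e_i}{1-2^{-L}}.$$
*If $\|q\|\le k-1$ and $2\le k\le n$, a variant with $O(k\log(2n/k))$ boundaries satisfies $\mathbb Ef(s_i|\tau)\le e_i$.*

PROOF. Consider the nested grids $U+2^{-j}\mathbb Z$ for $1\le j\le L$, and let $E_j$ be the expected error of the $j$-th. For a cell $W$, write $f(W)$ for the error of its positions. If $W$ has level $j<L$, let $\Delta(W)\ge0$ be $f(W)$ minus the errors of its two halves. At level $L$, let $\Delta(W)=f(W)$.

Call a cell *unbroken* if all its positions lie in one segment of $\sigma$. Descendants of unbroken cells are unbroken. The sum of $\Delta(W)$ over unbroken cells therefore equals the sum of $f(W)$ over the maximal ones, which is at most $f(s_i|\sigma)$. By (2), a cell of level $j$ is unbroken with probability at least $1-2^{-j}$. Averaging over $\sigma$ and $U$ gives
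$$e_i\ge\sum_{j<L}(1-2^{-j})(E_j-E_{j+1})+(1-2^{-L})E_L=\sum_{j=1}^L2^{-j}E_j. \tag{6}$$
In particular $e_i\ge(1-2^{-L})E_L$.

A cell of length $2^{-j}$, repeated with period 1 and shifted uniformly, contributes $\int f([u,u+2^{-j}))\,du=2^{-j}E_j$ to the expected error. Hence
$$\mathbb Ef(s_i|\tau)=\sum_{j=1}^L2^{-j}E_j+2^{-L}E_L\le e_i+2^{-L}E_L\le\frac{e_i}{1-2^{-L}}.$$

For the variant, add $(k-1)/(n-1)$ to every entry of $q$, and take the least $L\ge1$ with $2^{-L}\le(k-1)/(n-1)$. Now $\|q\|\le2(k-1)$, and a cell of level $L$ contains at most one position. Subtract from every loss its minimum, which changes the errors of all segmentations by the same amount. Then $E_L=0$, and the last display gives $\mathbb Ef(s_i|\tau)\le e_i$. □

## 4. APPLICATIONS

All dimensions in this section are unimodal.

### 4.1 Guarantees for the probabilistic distance

Profiles within a cluster are rarely equal. Let all $\pi_i$ be distributions on $k$-segmentations, and define the *excess* of a cluster $C$ by
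$$\xi(C)=\sum_t\max_{i\in C}p_i[t]-(k-1).$$
For two dimensions with Gibbs distributions, the excess is exactly $D_P/2$. Write $e_C=\sum_{i\in C}e_i$.

**COROLLARY 1.** *Let $C$ be a cluster of unimodal dimensions.*

*(a) It has a common segmentation with at most $k+\lceil\xi(C)\rceil$ segments and total error at most $2e_C$.*

*(b) If $\xi(C)<1$, it has a common $k$-segmentation with total error at most $2e_C/(1-\xi(C))$.*

*(c) Suppose that $\|p_i-p\|_1\le2\eta<2$ for all $i\in C$, where $p\ge0$ and $\|p\|=k-1$. Then, whatever its size, $C$ has a common segmentation with at most $\lceil(k-1)/(1-\eta)\rceil$ boundaries and total error at most $2e_C/(1-\eta)$.*

PROOF. For (a), apply Theorem 2 with $q=\max_{i\in C}p_i$. For (b), condition on the event that the grid has $k-1$ points in $(0,\|q\|]$, which has probability $1-\xi(C)$.

For (c), draw $\sigma$ from $\pi_i$ and mark each $t\in\sigma$ independently with probability $\max\{0,1-p[t]/p_i[t]\}$. The expected number of marks is $\|p_i-p\|_1/2\le\eta$. Conditioned on there being no mark, $\sigma$ has profile at most $p/(1-\eta)$ and expected error at most $e_i/(1-\eta)$. Apply Theorem 2 to these conditional distributions with $q=p/(1-\eta)$. □

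These bounds also hold for the optimal segmentation of the cluster with the stated number of segments, which dynamic programming finds [2]. For Gibbs distributions, (1) compares them with the errors of separate optimal segmentations. By Theorem 1(a), the constant 2 in part (b) cannot be lowered even as $D_P\to0$.

### 4.2 Boundaries shared by subsets of dimensions

We now let every dimension choose its boundaries from a common pool.

**THEOREM 5.** *Given the errors of all intervals for $d$ unimodal dimensions, as rational numbers, the following can be computed in deterministic polynomial time.*

*(a) For rational $\alpha,\beta\ge0$, segmentations $\tau_1,\dots,\tau_d$ that minimize*
$$\sum_i\big(f(s_i|\tau_i)+\alpha|\tau_i|\big)+\beta\,\Big|\bigcup_i\tau_i\Big|$$
*within a factor of 2.*

*(b) For rational $\epsilon>0$, segmentations with at most $\lceil(1+\epsilon)(k-1)\rceil$ boundaries each and at most $\lceil(1+1/\epsilon)c(k-1)\rceil$ distinct boundaries in all, whose total error is at most twice that of the best clustered segmentation with $c$ clusters and $k$ segments.*

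The output in (b) belongs to the pool model. It need not be a clustered segmentation.

PROOF. Segmentations are paths from $0$ to $n$ in the acyclic graph whose arc $(a,b)$ has cost $f(s_i|[a+1,b])$. A unit flow decomposes into a distribution on paths, and its profile is the flow through the inner nodes. We can therefore optimize over $\pi_1,\dots,\pi_d$ and $q$, subject to $p_i\le q$, by a linear program of polynomial size. For (a), minimize $\sum_i(e_i+\alpha\|p_i\|)+\beta\|q\|$. For (b), minimize $\sum_ie_i$ subject to $\|p_i\|\le k-1$ and $\|q\|\le c(k-1)$. In each case the value is at most the optimum with which we compare.

Fix $\lambda\in(0,1)$. Let the pool be the segmentation defined by a uniformly shifted grid of spacing $\lambda$ in the coordinate $F$ of $q$. Let $c_t$ be the center of the cell containing $F(t)$.

Let $F_i$ be the coordinate defined by $p_i$. Since $p_i\le q$, linear interpolation gives a nondecreasing 1-Lipschitz map $\psi:\mathbb R\to[0,\|p_i\|]$ with $\psi(F(t))=F_i(t)$. Take an independently shifted grid of spacing $1-\lambda$, and let $X_t$ be the center of its cell containing $\psi(c_t)$. Let $\tau_i$ have a boundary wherever $X_t$ changes. These boundaries lie in the pool. Their number is at most $\lceil\|p_i\|/(1-\lambda)\rceil$, and at most $\|p_i\|/(1-\lambda)$ in expectation.

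We can write $X_t-F_i(t)=a+b$, where $|a|\le|c_t-F(t)|$. Given the first grid, $a$ is fixed and $b$ is uniform on a centered interval of length $1-\lambda$. The conditional probability that $|a+b|<\rho$ is nonincreasing in $|a|$. We may thus bound it from below by replacing $a$ with $c_t-F(t)$, which is uniform on a centered interval of length $\lambda$.

The sum of these two uniform variables has a symmetric unimodal density supported on $[-1/2,1/2]$. It therefore lies in $(-\rho,\rho)$ with probability at least $2\rho$ for $\rho\le1/2$. Lemma 1, applied in the coordinate $F_i$, gives $\mathbb Ef(s_i|\tau_i)\le2e_i$.

Take $\lambda=1/2$ for (a) and $\lambda=\epsilon/(1+\epsilon)$ for (b). Only $O(n)$ pools occur as the first shift varies. Try them all, and for each pool find the best $\tau_i$ by dynamic programming. □

## 5. CONCLUSIONS

For unimodal losses in one parameter, forgetting the dependence between boundaries costs a factor of exactly 2 in the worst case, with no extra segments. This gives the distance $D_P$ a guarantee that holds for all data under such losses. For least-squares regression the factor grows linearly with the number of covariates, and for general convex losses there is no such guarantee. Multiplying the number of segments by $O(\log(1/\epsilon))$ reduces the factor to $1+\epsilon$ in every case. We leave open whether the exact factor for regression is $r+1$, as it is for $r=1$ by Theorem 2.

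## Appendix

For squared error, define the *gain* of a segment as the square of the sum of its values, divided by its length. Then $f(s|\sigma)$ is $\sum_ts[t]^2$ minus the gains of the segments.

**PROOF OF THEOREM 1(a).** We make Example 1 precise. Take three blocks of $B$ positions, separated by two single positions $t_1$ and $t_2$, and let $B\to\infty$. The sequence $s_1$ equals $\sqrt B$ at $t_1$ and $t_2$, and is zero elsewhere. With $g=B^{1/4}$, the sequence $s_2$ takes the values $-2g,-g,0,g,2g$ on the five successive parts. There are $O(B^2)$ segmentations with three segments.

For $s_1$, the two segmentations that isolate a spike have equal total gain, at least $B$. A first or last segment has gain at most 4, as does a segment containing both spikes. Every other 3-segmentation therefore has total gain at most $B/2+8$. The Gibbs distribution tends in total variation to the uniform distribution on the two.

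For $s_2$, consider the four segmentations with one boundary next to $t_1$ and one next to $t_2$. Their errors lie between $2g^2B/(B+1)$ and $2g^2$, and so differ by $o(1)$. Every other 3-segmentation has error at least $3g^2$. To see this, suppose the error is smaller. Then each block has a position fitted within $g\sqrt{3/B}$, and these three positions lie in different segments. A position placed in the segment of another block would cost $(4-o(1))g^2$, so each block lies in its own segment. The Gibbs distribution thus tends to the uniform distribution on the four.

The two uniform distributions have the same profile, so $D_P\to0$. For them, and by (1) for the Gibbs distributions, $0<e\le B+O(\sqrt B)$.

Now take any 3-segmentation. If its middle segment has at least $B/2$ positions, all gains for $s_1$ are $O(1)$, and the error is at least $2B-O(1)$. Otherwise, at least half of every block lies in the two outer segments. One of $-2g,0,2g$ is at distance at least $g$ from both of their fitted values. Then $s_2$ has error at least $g^2B/2\ge2B$. In both cases the ratio is at least $2-o(1)$. □

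**PROOF OF THEOREM 1(b).** Fix $N\ge2$, and take $n=mN+1$ and $k=m+1$. We first choose $m$ large, and then a weight $M$ large. All profiles will be constant, equal to $1/N$.

For each $t\le n-N$, introduce a *guard* dimension. It has loss $M^2\theta_1^2$ at $t$, loss $M^2(\theta_1-1)^2$ at $t+N$, and zero loss elsewhere. Its distribution takes as boundaries a uniformly random residue class modulo $N$, which always gives error zero. A segment with more than $N$ positions costs some guard at least $M^2/2$, so we need only consider $k$-segmentations without one. In these, the amounts by which the segments fall short of length $N$ sum to $N-1$. Hence at least $n-N^2$ positions lie in segments of length exactly $N$.

For each position $t$, we also introduce a *test* dimension, defined below. Its error is always at most 1, and is zero if the segment containing $t$ has fewer than $N$ positions. Its distribution is a uniformly random cyclic shift, modulo $mN$, of the boundaries $N-1,2(N-1),\dots,m(N-1)$. All cyclic gaps have length $N-1$, except one of length $m+N-1$. Consequently
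$$e\le n\,\frac{m+N-1}{mN}=(1+o(1))\frac nN .$$

*Regression.* Let $N=r+1$, and let $\theta$ be the coefficient vector of a polynomial $h$ of degree less than $r$. Set $\ell_t=(1-h(t))^2$, and $\ell_u=M^2h(u)^2$ for $u\ne t$. The choice $h=0$ and polynomial interpolation give the two required properties. On a segment of length $N$ containing $t$, the value $h(t)$ is a fixed linear combination of the other $r$ values. The error of that segment therefore tends to 1 as $M\to\infty$. The total error is at least $(1-o(1))n$, and the ratio is at least $r+1-o(1)$.

*Convex losses.* Let $N\ge3$ and $\theta=(v,h)$, and write $x_+=\max\{x,0\}$. Set
$$\ell_t=|1-h|,\qquad \ell_u=(v-uh)_+\ \ (u<t),\qquad \ell_u=((u-N+2)h-v)_+\ \ (u>t).$$
The parameter $(0,0)$ has loss 1 at $t$ and zero loss elsewhere. A segment $[a,b]$ that contains $t$ and has fewer than $N$ positions is fitted exactly by $(a,1)$. If instead $a<t<b=a+N-1$, then $\ell_a+\ell_b\ge h$, and the error is at least $h+|1-h|\ge1$. The total error is at least $(n-N^2)(N-2)/N$. The ratio is thus at least $N-2-o(1)$, and $N$ is arbitrary.

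In both cases the long gap gives some test dimension positive error, so $e>0$. □

**PROOF OF THEOREM 1(c).** Let $m=2^L$, so that the possible boundaries are $1,\dots,\kappa m$. For $1\le j\le L$, divide them into consecutive blocks of size $2^j$. Let $T_j(t)$ be $t$ minus the center of its block, with the sign reversed in every second block. Extend $T_j$ constantly beyond both ends. It changes by $\pm1$ at each step within a block, and by zero at every other step. Define
$$h(x)=\operatorname{sign}(x)\sqrt{|x|/2},\qquad s_j[t]=h(T_j(t))-h(T_j(t-1)).$$

We have $(h(x)-h(y))^2\le|x-y|$, with equality exactly when $y=\pm x$. The gain of the segment $(a,b]$ is therefore
$$G_j(a,b)=\frac{\big(h(T_j(b))-h(T_j(a))\big)^2}{b-a}\le1 .$$
Equality holds exactly when $a$ and $b$ are mirror images in one block.

Let $\pi_j$ choose a uniformly random mirror pair in each of the $\kappa$ consecutive stretches of $m$ boundaries. Its profile is $2/m$ everywhere. With $H=\sum_j\sum_ts_j[t]^2\le\kappa mL$, we get $e\le H-\kappa L$.

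We claim that no segment is useful to many dimensions at once:
$$\sum_jG_j(a,b)\le8. \tag{7}$$
Let $w=b-a$ and $0<y<1$, and suppose that $G_j(a,b)>y$. The numerator of $G_j$ is at most $2^j$, so $2^j>yw$. Also $|T_j(a)|<2w/y$. Otherwise every $x$ between $T_j(a)$ and $T_j(b)$ would satisfy $|x|\ge w/y$, and $h'(x)^2=1/(8|x|)$ would give $G_j(a,b)\le y/8$.

The block centers of level $j$ have the form $1/2$ plus an odd multiple of $2^{j-1}$. Centers of levels $j<j'$ are thus at least $2^{j-1}$ apart, which gives $|T_j(a)|+|T_{j'}(a)|\ge2^{j-1}$. If both levels have gain above $y$, it follows that $2^j<8w/y$.

All levels with gain above $y$, except possibly the largest, therefore satisfy $yw<2^j<8w/y$. There are at most $5+2\log_2(1/y)$ such levels in all. Integrating over $y\in(0,1)$ gives $5+2/\ln2<8$, which proves (7).

A segmentation with $K$ segments has total error at least $H-8K$. On the other hand,
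$$\Big(1+\frac1{2m}\Big)e\le H-\kappa L+\frac H{2m}\le H-\frac{\kappa L}2 .$$
Meeting the error bound thus requires $K\ge\kappa L/16$.

For the Gibbs version, let $\kappa=1$ and pad each sequence with $B$ zeros on both sides. Inequality (7) still holds. In a 3-segmentation, each outer segment has gain at most $m/B$. The middle segment has gain 1 for a mirror pair, and otherwise at most $1-\zeta$. Here $\zeta>0$ does not depend on $B$, because the numerator of $G_j$ takes finitely many values and the denominator is an integer.

Multiply all values by $B^{1/4}$, which multiplies all errors by $\sqrt B$. As $B\to\infty$, the errors of the mirror pairs differ by $o(1)$. The other $O(B^2)$ segmentations have errors larger by at least $\zeta\sqrt B-o(1)$. The Gibbs distributions therefore tend to the $\pi_j$, and all distances $D_P$ tend to zero. In the original units, $e\le H-L+o(1)$, so the calculation above gives $K\ge L/16-o(1)$. Since $K$ is an integer, $K\ge L/16$ for large $B$. □
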